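\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\newcommand{\lm}{\underline{\lambda}}
\newcommand{\lp}{\bar{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\st}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\par\medskip\noindent\underline{#1}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\title{The optimal acceleration of symmetric linear maps\\ under random link failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a symmetric linear iteration is known only through bounds on its nonzero eigenvalues, one memory slot per agent gives the best possible convergence rate. We determine what replaces this fact when links fail with probability $p$, independently over time but with arbitrary correlations between links. The best worst-case mean-square rate is exactly the value of an extremal problem of potential theory. A time-invariant linear scheme with infinite memory attains it. In high dimension, no algorithm that observes only residuals can beat it, even if nonlinear, adaptive or randomized. No time-invariant linear scheme with finitely many slots attains it. For fixed eigenvalue bounds and small $p$, failures degrade the optimal rate by order $p^{2/3}$, and the best time-invariant single-slot rate by order $p^{1/2}$.
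\end{abstract}

\section{Main result \& related work}

\subsection{Motivating question: consensus with failing links}

In the consensus iteration $x(t+1)=x(t)-\alpha Lx(t)$, the matrix $L$ is the Laplacian of a weighted undirected graph. Suppose that its nonzero eigenvalues are known to lie in $\Lambda=[\lm,\lp]$, with $0<\lm<\lp$. If each agent also stores its previous value \cite{MGS}, the error can be made to decay at the rate
\[
\nu=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\lp/\lm .
\]
Sarlette \cite{Sar} proved that storing more past values does not improve this guarantee. His paper closes by asking about general linear dynamics at each node, and by suggesting that more memory might become useful when packets are dropped.

So let each link be unavailable, in both directions, with probability $p$ at each step.
\begin{center}
\textbf{\emph{What is the best possible rate, and how much memory does it take?}}
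\end{center}
We show that the best rate is the classical Chebyshev rate of a suitable \emph{complex neighborhood} of $\Lambda$. A time-invariant linear scheme needs \emph{infinitely many} slots to reach it. As in \cite{Sar}, we work with general symmetric maps.

\subsection{Formal result}

Fix $\Lambda$ and $p\in(0,1)$, and let $q=1-p$.

\st{Assumption 1:} \emph{The matrix $A\in\mathbb{R}^{N\times N}$ is symmetric, with nonzero eigenvalues in $\Lambda$. The symmetric random matrices $A_0,A_1,\dots$ are independent and identically distributed, with}
\[
0\preceq A_t\preceq A,\qquad \E A_t=qA .
\]

An \emph{instance} consists of such matrices, a target $x_*$ and an initial point $\xin$. At step $t$, an algorithm chooses $x(t)\in\mathbb{R}^N$ and observes the residual
\[
r(t)=\tfrac1q\,A_t\,(x_*-x(t)) .
\]
Errors are measured by $\|v\|_A^2=v^TAv$. In consensus, $A=L$, the matrix $A_t$ is the Laplacian of the surviving links, and $x_*$ is any consensus vector. Failures within one step may be arbitrarily correlated, so randomized gossip on a uniformly chosen link is included. So is a consistent linear system of which each equation is available with probability $q$. The smallest example is the \emph{two-agent instance}: one link, and one nonzero eigenvalue $\lambda\in\Lambda$.

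An \emph{algorithm} is any measurable, possibly randomized rule that computes $x(t)$ from $N$, $\Lambda$, $p$, $\xin$ and the earlier points and residuals. It does not see $A$ or $A_t$. A \emph{time-invariant scheme} is an algorithm of the form
\begin{equation}\label{eq:lti}
x(t)=\xin+\sum_{k=1}^t h_k\,r(t-k),\qquad\text{with transfer function } H(z)=\sum_{k\ge1}h_kz^{-k}.
\end{equation}
It has \emph{memory $M$} if it can be written as
\begin{equation}\label{eq:mem}
x(t+1)=x(t)+\sum_{m=0}^{M-1}\alpha_m\,r(t-m)+\sum_{m=1}^{M-1}\beta_m\,(x(t-m)-x(t)),
\end{equation}
where $x(t)=\xin$ for $t\le0$ and $r(t)=0$ for $t<0$. Equivalently, $H$ is a strictly proper real rational function with a denominator of degree $M$ that vanishes at $1$. This can be realized with one state and $M-1$ memory slots per agent. It is the general class proposed at the end of \cite{Sar}. In consensus, all schemes \eqref{eq:lti} are distributed and preserve the average.

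\st{Definition 2:} \emph{The minimax error after $n$ steps, and the best rate with memory $M$, are}
\[
\mathcal{E}_n=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\frac{\E\|x(n)-x_*\|_A^2}{\|\xin-x_*\|_A^2},\qquad
\rho_M=\inf_{\text{schemes \eqref{eq:mem}}}\ \sup_{\text{instances}}\ \limsup_{t\to\infty}\big(\E\|x(t)-x_*\|_A^2\big)^{\frac1{2t}} .
\]
\emph{The suprema range over all dimensions $N$.}

\st{Definition 3:} \emph{A region is a closed Jordan domain $K\subset\mathbb{C}\setminus\{0\}$ that is symmetric about the real axis and contains $\Lambda$ in its interior. Let $\omega_K$ be its equilibrium measure, and $g_K$ the Green function of its complement with pole at infinity. We set}
\begin{equation}\label{eq:rhostar}
\rho_*=\inf\left\{e^{-g_K(0)}\ :\ \int\frac{\lambda^2}{|w-\lambda|^2}\,d\omega_K(w)\le\frac qp\quad\text{for all }\lambda\in\Lambda\right\}.
\end{equation}

The number $e^{-g_K(0)}$ is the optimal rate of a failure-free polynomial iteration for the spectrum $K$. The constraint says by how much failures force us to enlarge $\Lambda$. The disc with center $R$ and radius $R-\lm/2$ satisfies it for large $R$, so $\nu\le\rho_*<1$.

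\st{Theorem 4:} \emph{Let $0<\lm<\lp$ and $0<p<1$. Under Assumption 1 the following hold.}

\smallskip\noindent\textbf{(a)} \emph{For every $n\ge1$,}
\[
\frac{\rho_*^{2n}}{4000\,n^4}\ \le\ \mathcal{E}_n\ \le\ \frac{\rho_*^{2n}}{p\,(1-\rho_*)^2}.
\]
\emph{One time-invariant scheme, depending only on $\Lambda$ and $p$, achieves the upper bound for all $n$. For linear algorithms $x(t)=\xin+\sum_{j<t}\gamma_{tj}r(j)$ with predetermined gains, the lower bound already holds over two-agent instances.}

\smallskip\noindent\textbf{(b)} \emph{We have $\rho_M>\rho_*$ for every $M$, and $\rho_M\to\rho_*$ as $M\to\infty$.}

\smallskip\noindent\textbf{(c)} \emph{We have $\rho_*^2>p+q\nu^2$. For fixed $\Lambda$ and $p\to0$,}
\[
\rho_*-\nu=\Theta(p^{2/3}),\qquad \rho_2-\nu=\Theta(p^{1/2}).
\]

The factor $p+q\nu^2$ would result if a failure merely cost one idle step. By (c), rare failures cost far more than that, for every algorithm. A single slot misses even the order of this cost.

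\st{Remark 5:} \emph{The upper bounds use $A_t\preceq A$ only through its consequence $\E[A_tA^+A_t]\preceq qA$. Theorem 4 therefore also holds for the larger class defined by this inequality, $A_t\succeq0$ and $\E A_t=qA$. That class contains stochastic gradient oracles for consistent least squares with statistical condition number at most $1/q$, in the sense of \cite{Jain}.}

\subsection{Related acceleration approaches}

\paragraph{Failure-free iterations} The optimality of $\nu$ among all algorithms is classical \cite{Nem}. So are the descriptions of multistep methods by conformal maps \cite{NV} and of optimal rates by Green functions \cite{DTT}. Theorem 4(a) extends this exact theory, for an interval, to randomly failing maps.

\paragraph{Optimization techniques} Accelerated coordinate, Kaczmarz and stochastic gradient methods \cite{LS,Jain} reach rates $1-\Omega(q/\sqrt\kappa)$ in their respective settings. The block-separable construction of Lan and Zhou \cite{LZ} gives the lower bound $p+q\nu^2$ for the squared rate of span methods, with $1/q$ blocks. Thus the order of $1-\rho_*$ was understood. To our knowledge the rate itself was not known for any $p\in(0,1)$ and $\kappa>1$.

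The closest work is by Yarotsky and Velikanov \cite{YV} and Yarotsky \cite{Yar}, on stochastic gradient descent with power-law spectra. In \cite{Yar}, stationary methods are represented by contours and their noise gain by an integral of the type in \eqref{eq:rhostar}. Infinite memory is shown there to improve polynomial convergence exponents. What is new here is an optimization over all contours, with a matching lower bound for all algorithms.

\paragraph{Robust control} The mean-square criterion in Proposition 6 is of a standard type \cite{WB,Elia}. Yi, Chai and Zhang \cite{YCZ} obtain the failure-free worst-case result from gain margin optimization. In that language, we solve a gain margin problem with an $H^2$ constraint at every gain. This problem is not convex in the controller. We obtain a minimax theorem for it from the work of Hedenmalm and Shimorin \cite{HS} on Hele-Shaw flow.

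\paragraph{Accelerated consensus} Accelerated randomized gossip is studied in \cite{LR,EHM}. The effect of memory depth on robustness to noise is studied in \cite{Wang}, for a particular protocol. Acceleration on slowly varying networks is treated in \cite{Dvi}.

\section{Proof, first part: reformulation}

\subsection{Time-invariant schemes as maps of the disc}\label{sec:maps}

Let $\DD$ be the open unit disc and $U=\hat{\mathbb{C}}\setminus\Lambda$. The relation
\begin{equation}\label{eq:b}
\frac1w=a\,\Big(\nu+\frac1\nu-b-\frac1b\Big),\qquad a=\frac14\Big(\frac1{\lm}-\frac1{\lp}\Big),
\end{equation}
defines a conformal map $w\mapsto b(w)$ of $U$ onto $\DD$, with $b(0)=0$ and $b(\infty)=\nu$. Put
\[
T_\lambda(w)=\frac{\lambda}{w-\lambda},\qquad S_\lambda(w)=1+T_\lambda(w)=\frac{w}{w-\lambda}.
\]
For $0<\rho<1$, let $\mathcal{F}_\rho$ be the set of holomorphic maps $\varphi:\DD\to U$ with $\varphi(0)=\infty$ and $\varphi(\rho)=0$. Define
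\[
I(\varphi,\lambda)=\|T_\lambda\circ\varphi\|_{H^2}^2=\|S_\lambda\circ\varphi\|_{H^2}^2-1,
\]
where $\|\cdot\|_{H^2}^2$ is the sum of the squared moduli of the Taylor coefficients. We call $\varphi\in\mathcal{F}_\rho$ \emph{feasible at $\rho$} if it commutes with complex conjugation and $I(\varphi,\lambda)\le q/p$ on $\Lambda$. The last condition also reads $\|S_\lambda\circ\varphi\|_{H^2}^2\le1/p$. We use three elementary facts.

\begin{itemize}
\item[(F1)] The Riemann map onto the complement of a region $K$ can be normalized to lie in $\mathcal{F}_\rho$, with $\rho=e^{-g_K(0)}$. It then commutes with conjugation, and $I(\varphi,\lambda)$ is the integral in \eqref{eq:rhostar}.
\item[(F2)] If $\varphi_j\in\mathcal{F}_{\rho^{(j)}}$ and $\rho^{(j)}\to\rho\in(0,1)$, then a subsequence converges locally uniformly to a map in $\mathcal{F}_\rho$, by Montel's theorem. Under this convergence $I(\cdot,\lambda)$ is lower semicontinuous.
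\item[(F3)] If $\varphi\in\mathcal{F}_\rho$ and $\rho<\theta<1$, then $\varphi(\theta\,\cdot)\in\mathcal{F}_{\rho/\theta}$ and $I(\varphi(\theta\,\cdot),\lambda)\le\theta^2I(\varphi,\lambda)$, because $T_\lambda(\infty)=0$.
\end{itemize}

Given $\rho$, we identify schemes with maps through $\varphi(\zeta)=-1/H(\rho/\zeta)$.

\st{Proposition 6:} \textbf{(a)} \emph{If $\varphi$ is feasible at $\rho$, then its scheme satisfies, on every instance,}
\[
\E\|x(n)-x_*\|_A^2\le\frac{\rho^{2n}}{p(1-\rho)^2}\,\|\xin-x_*\|_A^2 .
\]
\textbf{(b)} \emph{If a scheme with memory $M$ has rate smaller than $\rho<1$ on every two-agent instance, then its map is feasible at $\rho$, and rational of degree at most $M$.}

\pf{Proof:} On the range of $A$, write $A_t=A^{1/2}\Pi_tA^{1/2}$, with $0\preceq\Pi_t\preceq \mathrm{Id}$ and $\E\Pi_t=q\,\mathrm{Id}$. Let
\[
e(t)=A^{1/2}(x(t)-x_*),\qquad d(t)=(\Pi_t/q-\mathrm{Id})\,e(t).
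\]
The $d(t)$ are martingale differences. Since $\Pi_t^2\preceq\Pi_t$, we have $\E\|d(t)\|^2\le\frac pq\E\|e(t)\|^2$, with equality for two agents. Also $A^{1/2}r(t)=-A(e(t)+d(t))$.

Introduce the formal series $\hat e(\zeta)=\sum_t e(t)(\zeta/\rho)^t$, and likewise $\hat d$. On an eigenspace of $A$ with eigenvalue $\lambda$, equation \eqref{eq:lti} becomes
\begin{equation}\label{eq:loop}
\hat e=\frac{S_\lambda\circ\varphi}{1-\zeta/\rho}\;e(0)+(T_\lambda\circ\varphi)\;\hat d .
\end{equation}
Let $m_t=\rho^{-2t}\E\|e(t)\|^2$.

(a) The function $S_\lambda\circ\varphi$ vanishes at $\rho$. Hence the first coefficient in \eqref{eq:loop} lies in $H^2$, with squared norm at most $C=1/(p(1-\rho)^2)$. The second coefficient has no constant term. Orthogonality of martingale differences gives
\[
\sum_{t\le n}m_t\le C\,m_0+\frac pq\,\sup_\lambda I(\varphi,\lambda)\sum_{t\le n-1}m_t\le C\,m_0+\sum_{t\le n-1}m_t .
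\]
Thus $m_n\le Cm_0$.

(b) For two agents with $m_0=1$, the same computation is an identity:
\[
\sum_t m_t=\Big\|\frac{S_\lambda\circ\varphi}{1-\zeta/\rho}\Big\|_{H^2}^2+\frac pq\,I(\varphi,\lambda)\sum_t m_t .
\]
The left side is finite. Therefore $I(\varphi,\lambda)\le q/p$, and in particular $\varphi$ omits $\lambda$ in $\DD$. Finiteness of the first term forces $\varphi(\rho)=0$. \eop

By (F1) and (F2), some map $\varphi_*$ is feasible at $\rho_*$. Proposition 6(a) now gives the upper bound of Theorem 4(a).

\subsection{From algorithms to a polynomial property}

For a probability measure $\mu$ on $\Lambda$, put
\[
\Phi_\mu(w)=\int|T_\lambda(w)|^2\,d\mu(\lambda),\qquad I(\varphi,\mu)=\int I(\varphi,\lambda)\,d\mu(\lambda).
\]
Let $\mu_0$ be the arcsine law on $\Lambda$. Roots are always counted with multiplicity.

\st{Claim 7} [proved in Section \ref{sec:hs}]: \emph{Let $0<\rho<\rho_*$ and $0<\eta<1$. There is a probability measure $\mu\ge\eta\mu_0$ on $\Lambda$ with the following property. If $P$ is a polynomial of degree at most $n$ with $P(0)=1$ and $\max_\Lambda|P|<\rho^n$, then for some $u$ with $|u|=\rho^n$,}
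\[
\sum_{w:\,P(w)=u}\Phi_\mu(w)\ \ge\ n\,(1-\eta)\,\frac{\rho_*^2}{\rho^2}\,\frac qp .
\]

For the rest of this section, fix $n$ and take $\rho=\rho_*e^{-1/n}$, $\eta=1/(4n)$, and the measure $\mu$ of Claim 7.

Consider real numbers $\gamma_{tj}$ for $0\le j<t\le n$. Those with $t<n$ form a strictly lower triangular $n\times n$ matrix $\Gamma$, and those with $t=n$ form a vector $\gamma$. Put
\[
R_\lambda=(\mathrm{Id}+\lambda\Gamma)^{-1},\qquad P(\lambda)=1-\lambda\,\gamma^TR_\lambda\one ,
\]
where $\one$ is the all-ones vector. The entries of $R_\lambda$ are polynomials of degree less than $n$. The matrix $\Gamma$ is nilpotent, so its spectrum carries no information. The next proof uses a rank-one perturbation to move that spectrum onto a level curve of $P$, in the variable $w=-1/(\text{eigenvalue})$. A similar effect is familiar from the pseudospectra of Toeplitz matrices \cite{RT}.

\st{Lemma 8:} \emph{Assume Claim 7. Let $D$ be a positive diagonal matrix, possibly depending continuously on $\lambda$, such that}
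\begin{equation}\label{eq:hyp}
\int\Big(\|D^{-1}R_\lambda\one\|^2+\|D^{-1}(R_\lambda-\mathrm{Id})D\|_F^2\Big)\,d\mu(\lambda)\le\frac{nq}{p(1-\eta)^2},
\end{equation}
\emph{where $\|\cdot\|_F$ is the Frobenius norm. Then $W(\lambda)=P(\lambda)^2+\|\lambda DR_\lambda^T\gamma\|^2$ satisfies}
\[
\max_\Lambda W\ge\frac{\rho^{2n}}{(4n+1)^2}.
\]

\pf{Proof:} Suppose not. Then Claim 7 applies to $P$ and provides $u$. Moreover, on $\Lambda$,
\begin{equation}\label{eq:small}
\|\lambda DR_\lambda^T\gamma\|\le\eta\,|P(\lambda)-u| .
\end{equation}
Let $\Gamma'=\Gamma-\one\gamma^T/(1-u)$. The formulas for a rank-one update give
\[
\det(\mathrm{Id}+\lambda\Gamma')=\frac{P(\lambda)-u}{1-u},\qquad
(\mathrm{Id}+\lambda\Gamma')^{-1}=R_\lambda+\frac{\lambda R_\lambda\one\gamma^TR_\lambda}{P(\lambda)-u}.
\]
By the first formula, the nonzero eigenvalues of $X_\lambda=D^{-1}\big((\mathrm{Id}+\lambda\Gamma')^{-1}-\mathrm{Id}\big)D$ are the numbers $T_\lambda(w)$ with $P(w)=u$. By the second formula and \eqref{eq:small},
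\[
\|X_\lambda\|_F\le\|D^{-1}(R_\lambda-\mathrm{Id})D\|_F+\eta\,\|D^{-1}R_\lambda\one\| .
\]
Schur's inequality bounds the sum of the squared moduli of the eigenvalues by $\|X_\lambda\|_F^2$. Apply Cauchy--Schwarz to the last display and integrate against $\mu$:
\[
\sum_{P(w)=u}\Phi_\mu(w)\le\frac{1+\eta^2}{(1-\eta)^2}\,\frac{nq}{p}.
\]
Together with Claim 7 this gives $e^{8\eta}(1-\eta)^3\le1+\eta^2$. That is false, because $1-\eta\ge e^{-2\eta}$. \eop

\st{Proposition 9:} \emph{Claim 7 implies the lower bounds of Theorem 4(a).}

\pf{Proof for predetermined gains:} Take the two-agent instance with $e(0)=1$. Let $D=\mathrm{diag}(s_t)$, where $s_t^2=\E d(t)^2=\frac pq\E e(t)^2$. We have $s_t>0$, since the link may fail at all earlier steps. For $t<n$,
\[
\E e(t)^2=(R_\lambda\one)_t^2+\sum_j(R_\lambda-\mathrm{Id})_{tj}^2\,s_j^2 .
\]
Dividing by $s_t^2$ and summing shows that the integrand in \eqref{eq:hyp} equals $nq/p$. Similarly $\E e(n)^2=W(\lambda)$, and Lemma 8 applies.

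\pf{Proof for arbitrary algorithms:} We hide the instance by a random rotation, a standard device in oracle lower bounds (see e.g.\ \cite{WS}). Below, ``Gaussian'' means with law $\mathcal{N}(0,\mathrm{Id}/N)$, and $N\to\infty$ with $n$ fixed.

\emph{(i) The instance.} Let $B$ be diagonal, with entries in $\Lambda$ whose empirical law tends to $\mu$. Take independently a Haar orthogonal matrix $O$, a Gaussian vector $\xi_*$, and orthogonal projections $\Pi_t$ onto uniformly random subspaces of dimension $\mathrm{Binomial}(N,q)$. Set
\[
A=OBO^T,\qquad A_t=OB^{1/2}\Pi_tB^{1/2}O^T,\qquad \xin=0,\qquad x_*=-OB^{-1/2}\xi_* .
\]
For each $(O,\xi_*)$ this satisfies Assumption 1. Now write $e(t)=B^{1/2}O^T(x(t)-x_*)$. Then $B^{1/2}O^Tr(t)=-B\Pi_te(t)/q$.

\emph{(ii) The residuals.} For a unit vector $y$, rotation invariance gives $\Pi_ty=cy+\sqrt{c(1-c)}\,y'$. Here $y'$ is uniform on the unit sphere of $y^\perp$ and independent of $c$, and $c\to q$ in probability. Realize $y'$ as the normalized projection of a fresh Gaussian vector $\xi_t$. With probability tending to one, $\Pi_te(t)$ is then a multiple of
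\[
e(t)+s_t\xi_t,\qquad s_t=\sigma_t\|e(t)\|,\qquad\text{where }\sigma_t\to\sqrt{p/q}\ \text{ in probability}.
\]
The law of $\sigma_t$ does not depend on the algorithm.

\emph{(iii) The chosen points.} Reveal $O$ gradually. Each step exposes $O^T$ on the known vector $x(t)$, and then $O$ on the known vector $B^{1/2}\Pi_te(t)$. Conditionally on all that has been exposed, $O$ remains uniform among the orthogonal maps with these values. Hence $O^T$ sends the component of $x(t)$ orthogonal to the earlier points and residuals to a uniformly random direction orthogonal to their images. Realize this direction by projecting a fresh Gaussian vector $\chi_t$. By induction, $O^Tx(t)$ lies in the span of the $\chi_j$, $j\le t$, and the $O^Tr(j)$, $j<t$. Consequently
\[
e(t)=\xi_*-\sum_{j<t}\gamma_{tj}B\,(e(j)+s_j\xi_j)+\sum_{j\le t}\gamma'_{tj}B^{1/2}\chi_j
\]
for some \emph{random} real coefficients. Solving this recursion gives
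\begin{equation}\label{eq:rep}
e(t)=Q_*(B)\xi_*+\sum_{j<n}Q_j(B)\xi_j+\sum_{j\le n}\tilde Q_j(B)B^{1/2}\chi_j,
\end{equation}
with real polynomials of degree at most $n$. For $t<n$ we have $Q_*=(R_\lambda\one)_t$ and $Q_j=(R_\lambda-\mathrm{Id})_{tj}s_j$. For $t=n$ we have $Q_*=P$ and $Q_j=-\lambda(R_\lambda^T\gamma)_js_j$.

\emph{(iv) One event covers all coefficients.} Consider the vectors $B^k\xi_*$, $B^k\xi_j$ and $B^{k+1/2}\chi_j$, with $0\le k\le n$. Their Gram matrix converges in probability to a block diagonal matrix, whose blocks are moment matrices of $\mu$ or of $\lambda\,d\mu$. This limit is positive definite, as $\mu$ has infinite support. So, with probability tending to one, \emph{every} vector of the form \eqref{eq:rep} has squared norm at least
\[
(1-\eta)\int\Big(Q_*^2+\sum_jQ_j^2\Big)d\mu ,
\]
and in addition $\|\xi_*\|^2\le1+\eta$ and $\sigma_t\ge\sqrt{(1-\eta)p/q}$ for all $t<n$.

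On this event $s_t>0$, because $Q_*(0)=1$. Apply the norm bound to each $e(t)$ with $t<n$, divide by $s_t^2$ and sum. This gives \eqref{eq:hyp} with $D=\mathrm{diag}(s_t)$. For $t=n$ the norm bound gives $\|e(n)\|^2\ge(1-\eta)\,\eta\int W\,d\mu_0$.

Expansion in Chebyshev polynomials shows that $\max_\Lambda Q^2\le(2n+1)\int Q^2d\mu_0$ whenever $\deg Q\le n$. Here $W$ is a sum of such squares. Lemma 8 therefore yields
\[
\frac{\|e(n)\|^2}{\|\xi_*\|^2}\ge\frac{1-\eta}{1+\eta}\cdot\frac{\eta}{2n+1}\cdot\frac{e^{-2}\rho_*^{2n}}{(4n+1)^2}\ge\frac{\rho_*^{2n}}{3700\,n^4}.
\]
For large $N$, the expectation of the left side is thus at least $\rho_*^{2n}/(4000n^4)$. The same holds conditionally on some value of $(O,\xi_*)$. \eop

\section{Proof, second part: constructing a hard spectrum}\label{sec:hs}

Two obstacles separate Claim 7 from the definition of $\rho_*$. The level set $\{|P|\le\rho^n\}$ may be disconnected, whereas a region is connected. Also, one measure $\mu$ must defeat all polynomials at once. The following theorem lets us remove both.

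\st{Property 10} [Hedenmalm and Shimorin \cite{HS}]: \emph{Let $X$ be a complete, simply connected, real-analytic surface of negative Gaussian curvature, with area measure $\Sigma$, and let $o\in X$. For every $t>0$ there is a relatively compact domain $\Omega_t\ni o$, bounded by a real-analytic Jordan curve, such that}
\[
\int_{\Omega_t}h\,d\Sigma=t\,h(o)\qquad\text{for all bounded harmonic functions $h$ on }\Omega_t .
\]
\emph{These domains increase continuously from $\{o\}$ to $X$: they are the images of the discs centered at the origin under a diffeomorphism of the plane onto $X$.}

\subsection{The optimal map for a given spectrum}

\st{Lemma 11:} \emph{Let $\nu<\rho<1$, and let $\mu$ be a probability measure on $\Lambda$ with $\mu\ge\eta\mu_0$ for some $\eta>0$.}

\noindent\textbf{(a)} \emph{$I(\cdot,\mu)$ has a unique minimizer $\varphi_\mu$ in $\mathcal{F}_\rho$. It is the Riemann map onto the complement of a region. Denote the minimum by $J(\mu)$.}

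\noindent\textbf{(b)} \emph{If $\deg P\le n$, $P(0)=1$ and $\max_\Lambda|P|<\rho^n$, then the mean of $\sum_{P(w)=u}\Phi_\mu(w)$ over $|u|=\rho^n$ is at least $nJ(\mu)$.}

\pf{Proof:} Write $\Phi=\Phi_\mu$.

\emph{(i) The surface.} Give $U$ the conformal metric
\[
\Delta\Phi\,|dw|^2=4\int|T_\lambda'(w)|^2d\mu(\lambda)\,|dw|^2 .
\]
It is real-analytic and nondegenerate, also at $\infty$, since each $T_\lambda$ is a M\"obius map. Its curvature is negative: $\Delta\log\Delta\Phi>0$ by Cauchy--Schwarz, strictly because $\mu$ is not a point mass. It is complete, because $\mu\ge\eta\mu_0$ gives $\Delta\Phi\ge c\,\mathrm{dist}(w,\Lambda)^{-3}$ near $\Lambda$.

Apply Property 10 with $o=0$. The Green function $g_{\Omega_t}(0,\infty)$, read as zero while $\infty\notin\Omega_t$, increases continuously from $0$ to $\log(1/\nu)$. Choose $t=2\pi\tau$ where it equals $\log(1/\rho)$, and write $\Omega=\Omega_t$. Let $\varphi_\mu\in\mathcal{F}_\rho$ be the Riemann map onto $\Omega$.

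\emph{(ii) A subharmonic minorant of $\Phi$.} Let $V$ solve
\[
\Delta V=\Delta\Phi-2\pi\tau\delta_0\ \text{ in }\Omega,\qquad V=0\ \text{ on }\partial\Omega .
\]
Green's identity and the mean value property give $\int_{\partial\Omega}h\,\partial_nV=0$ for all harmonic $h$ that are smooth up to the boundary. So $\nabla V=0$ on $\partial\Omega$.

We check that $V\ge0$, by the biharmonic argument used for Bergman spaces in \cite{DKSS}. Let $f$ map $\DD$ conformally onto $\Omega$ with $f(0)=0$, and put
\[
v_0(\zeta)=\tau\Big(\log\frac1{|\zeta|}-\frac{1-|\zeta|^2}{2}\Big)\ge0 .
\]
The function $V\circ f-v_0$ is smooth, and it vanishes with its gradient on the unit circle. Its bilaplacian is $16\int|(T_\lambda\circ f)''|^2d\mu\ge0$. The biharmonic Green function of the disc is positive, so $V\circ f\ge v_0\ge0$.

Extend $V$ by zero and put $\Psi=\Phi-V$. Then $\Psi\le\Phi$ on $U$, with equality on $\partial\Omega$. Moreover $\Psi(\infty)\le0$, and
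\begin{equation}\label{eq:Psi}
\Delta\Psi=1_{U\setminus\bar\Omega}\,\Delta\Phi+2\pi\tau\delta_0 .
\end{equation}

\emph{(iii) Maps.} For $\varphi\in\mathcal{F}_\rho$, apply Jensen's formula to the subharmonic function $\Psi\circ\varphi$, which has a logarithmic singularity of mass at least $\tau$ at $\rho$. Letting the radius tend to $1$, we get
\[
I(\varphi,\mu)\ge\Psi(\infty)+\tau\log(1/\rho).
\]
Equality holds for $\varphi_\mu$, so the right side is $J(\mu)$. By \eqref{eq:Psi}, the inequality is strict unless the open set $\varphi(\DD)$ lies in $\bar\Omega$, and hence in $\Omega$. In that case $\varphi_\mu^{-1}\circ\varphi$ is a self-map of $\DD$ fixing $0$ and $\rho$, so it is the identity. This proves uniqueness. Uniqueness implies symmetry under conjugation, and (a) follows.

\emph{(iv) Polynomials.} Let $k=\deg P$, so $1\le k\le n$. The function $u\mapsto\sum_{P(w)=u}\Psi(w)$ is subharmonic on $\{|u|>\max_\Lambda|P|\}\cup\{\infty\}$. It takes the value $k\Psi(\infty)$ at infinity, and has a logarithmic singularity of mass $\tau$ at $u=P(0)=1$. By Jensen's formula, its mean over $|u|=\rho^n$ is at least
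\[
k\Psi(\infty)+\tau\log(1/\rho^n)\ \ge\ nJ(\mu).
\]
Since $\Phi\ge\Psi$, this proves (b). \eop

\subsection{Proving Claim 7}

If $\rho\le\nu$ the claim is vacuous, because Chebyshev's bound gives $\max_\Lambda|P|\ge\nu^n$. So let $\nu<\rho<\rho_*$.

The probability measures $\mu\ge\eta\mu_0$ on $\Lambda$ form a weakly compact convex set. By Lemma 11(a), $J$ is on this set the infimum of the functions $I(\varphi,\cdot)$ over maps whose image is relatively compact in $U$. These functions are continuous. Hence $J$ is upper semicontinuous, and it has a maximizer $\mu$.

Fix $\lambda\in\Lambda$ and let $\mu'=\eta\mu_0+(1-\eta)\delta_\lambda$. For $0<s<1$, let $\psi_s$ be the minimizer for $(1-s)\mu+s\mu'$. Then
\[
(1-s)\,I(\psi_s,\mu)+s\,I(\psi_s,\mu')\ \le\ J(\mu)\ \le\ I(\psi_s,\mu).
\]
Thus $I(\psi_s,\mu')\le J(\mu)$ and $I(\psi_s,\mu)\le J(\mu)/(1-s)$. Let $s\to0$ and use (F2) with Fatou's lemma. By the second inequality, any limit of $\psi_s$ minimizes $I(\cdot,\mu)$, so it is $\varphi_\mu$. The first inequality then gives $I(\varphi_\mu,\mu')\le J(\mu)$. As $\lambda$ was arbitrary,
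\[
J(\mu)\ge(1-\eta)\max_{\lambda\in\Lambda}I(\varphi_\mu,\lambda).
\]
This maximum is at least $(\rho_*/\rho)^2q/p$. Otherwise (F3), with $\theta$ slightly larger than $\rho/\rho_*$, would produce a region that satisfies the constraint in \eqref{eq:rhostar} and has $e^{-g_K(0)}<\rho_*$. Claim 7 now follows from Lemma 11(b). \eop

Theorem 4(a) is proved. Comparing it with Proposition 6(a), we also learn that
\begin{equation}\label{eq:nofeas}
\text{no map is feasible at any }\rho<\rho_* .
\end{equation}

\section{Proof, third part: finite memory}

Parametrize $\lambda\in\Lambda$ by $\vartheta\in[0,\pi]$, by taking $b=e^{i\vartheta}$ in \eqref{eq:b}. The value $\vartheta=0$ gives $\lp$. Then
\begin{equation}\label{eq:S}
S_\lambda(w)=\frac1{a\lambda}\cdot\frac{b}{1-2b\cos\vartheta+b^2}=\frac{1}{a\lambda}\sum_{k\ge1}\frac{\sin k\vartheta}{\sin\vartheta}\,b^k,\qquad b=b(w).
\end{equation}
By the Schwarz lemma, the maps $\varphi\in\mathcal{F}_\rho$ are exactly those of the form
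\begin{equation}\label{eq:fact}
b\circ\varphi=\beta\,G,\qquad \beta(\zeta)=\frac{\rho-\zeta}{1-\rho\zeta},\qquad |G|\le1,\qquad G(0)=\frac\nu\rho,
\end{equation}
with $G$ holomorphic on $\DD$.

\st{Lemma 12:} \emph{If $\varphi$ is feasible at $\rho$, then $\rho^2\ge p+q\nu^2$. Equality forces $\varphi$ to be rational.}

\pf{Proof:} Take the probability measure $\mu$ proportional to $\lambda^2\sin^2\vartheta\,d\vartheta$. By \eqref{eq:S} and $S_\lambda(\infty)=1$,
\[
\int|S_\lambda|^2d\mu=\frac{1-\nu^2}{\nu^2}\sum_{k\ge1}|b|^{2k}.
\]
Now $\|(\beta G)^k\|_{H^2}=\|G^k\|_{H^2}\ge(\nu/\rho)^k$. Feasibility thus gives $\rho>\nu$ and $1/p\ge(1-\nu^2)/(\rho^2-\nu^2)$, which is the stated inequality. Equality forces $G$ to be constant. \eop

\st{Proposition 13:} \emph{No rational map is feasible at $\rho_*$.}

\pf{Proof:} Suppose $\varphi$ is such a map. Write $\rho=\rho_*$ and $s_\lambda=S_\lambda\circ\varphi$. A rational function in $H^2$ has no pole on $\bar\DD$, so $\varphi(\bar\DD)$ avoids $\Lambda$. Call $\lambda\in\Lambda$ \emph{active} if $\|s_\lambda\|_{H^2}^2=1/p$.

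\emph{(i) There are finitely many active points.} The function $\lambda\mapsto\|s_\lambda\|_{H^2}^2$ is real-analytic on the component of $\mathbb{R}\setminus\varphi(\bar\DD)$ that contains $\Lambda$. The right endpoint of this interval is finite and lies in $\varphi(\partial\DD)$. By Fatou's lemma the function tends to infinity there, so it is not constant.

\emph{(ii) Perturbations.} For a real polynomial $Q$, define $\varphi_\epsilon$ by
\[
S_{\lp}\circ\varphi_\epsilon=s_{\lp}+\epsilon\,\zeta(\zeta-\rho)Q(\zeta).
\]
For small real $\epsilon$, this is a real rational map in $\mathcal{F}_\rho$, and $\varphi_\epsilon(\bar\DD)$ avoids $\Lambda$. The chain rule gives
\begin{equation}\label{eq:var}
\frac{d}{d\epsilon}\|S_\lambda\circ\varphi_\epsilon\|_{H^2}^2\Big|_{\epsilon=0}=\frac1{\pi i}\oint_{|\zeta|=1}Y_\lambda\,Q\,d\zeta,\qquad
Y_\lambda(\zeta)=\frac{\lambda}{\lp}\Big(\frac{\varphi(\zeta)-\lp}{\varphi(\zeta)-\lambda}\Big)^2(\zeta-\rho)\,s_\lambda(1/\zeta).
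\end{equation}
The squared factor has neither zeros nor poles on $\bar\DD$.

\emph{(iii) The active functionals \eqref{eq:var} are linearly independent.} All poles of $s_\lambda(1/\zeta)$ lie in $\DD$. So $Y_\lambda$ has a pole in $\DD$, unless the only pole of $s_\lambda$ is a simple one at $1/\rho$. In that case $s_\lambda=(1-\zeta/\rho)/(1-\rho\zeta)$. Its squared norm is $\rho^{-2}$, which is less than $1/p$ by Lemma 12, so $\lambda$ is not active.

The poles of $Y_\lambda$ in $\DD$ satisfy $\varphi(1/\zeta)=\lambda$, so different values of $\lambda$ give different poles. A nontrivial combination of the active $Y_\lambda$ therefore has a pole in $\DD$. By the residue theorem, it cannot annihilate all polynomials.

\emph{(iv) Improvement.} Choose $Q$ so that \eqref{eq:var} equals $-1$ at every active point, if there are any. By compactness, $\max_\lambda\|S_\lambda\circ\varphi_\epsilon\|_{H^2}^2<1/p$ for small $\epsilon>0$. Then $\varphi_\epsilon(\theta\,\cdot)$ is feasible at $\rho/\theta$ for $\theta$ slightly larger than $1$. This contradicts \eqref{eq:nofeas}. \eop

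Applied to $\varphi_*$, Lemma 12 and Proposition 13 give the inequality $\rho_*^2>p+q\nu^2$ of Theorem 4(c).

\pf{Proof of Theorem 4(b):} Proposition 6(b) and \eqref{eq:nofeas} give $\rho_M\ge\rho_*$. If equality held, there would be rational maps of degree at most $M$ that are feasible at rates tending to $\rho_*$. By (F2), a subsequence would converge to a map feasible at $\rho_*$. A locally uniform limit of rational maps of bounded degree is rational, so this contradicts Proposition 13.

For the convergence, take $\rho_*<\theta<1$ and $\varphi=\varphi_*(\theta\,\cdot)$. This map is holomorphic near $\bar\DD$, sends $\bar\DD$ into $U$, and has $I(\varphi,\lambda)\le\theta^2q/p$. Approximate $S_{\lp}\circ\varphi$ uniformly on $\bar\DD$ by real polynomials that equal $1$ at $0$ and vanish at $\rho_*/\theta$. Composing with $S_{\lp}^{-1}$ gives rational maps, which are feasible at $\rho_*/\theta$ once the approximation is close enough. By Proposition 6(a), $\rho_M\le\rho_*/\theta$ for large $M$. \eop

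\section{Examples}

\subsection{Rare failures}

We prove the two orders stated in Theorem 4(c). Constants may depend on $\Lambda$.

\paragraph{Unlimited memory, upper bound} For small $\epsilon>0$, take in \eqref{eq:fact}
\[
G=\exp\Big(-\frac{\epsilon^2}{4(1+\epsilon-\beta^2)}\Big).
\]
The condition $\rho\,G(0)=\nu$ has a solution $\rho=\nu+O(\epsilon^2)$. On the unit circle, write $\beta G=e^{i\omega-\delta}$. There $|\log G|\le\epsilon/4$, and the derivative of $\log G$ with respect to $\arg\beta$ has modulus at most $1/2$. Hence $|d\omega|$ is comparable to $|d\zeta|$, and
\[
\delta\ge\frac{\epsilon^3}{4\,|1+\epsilon-\beta^2|^2}\ge\frac{c\,\epsilon^3}{(\epsilon+|\sin\omega|)^2}.
\]
By symmetry it suffices to treat $\vartheta\in[0,\pi/2]$ and $\omega\in[0,\pi]$. Put $y=\epsilon+\vartheta$. Then $\omega+\vartheta+\delta\ge cy$ always, and $\delta\ge c\epsilon^3/y^2$ when $|\omega-\vartheta|\le y$. By \eqref{eq:S},
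\[
\|S_\lambda\circ\varphi\|_{H^2}^2\le C\int_0^\pi\frac{d\omega}{(|\omega-\vartheta|+\delta)^2(\omega+\vartheta+\delta)^2}\le\frac{C'}{y^2}\Big(\frac{y^2}{\epsilon^3}+\frac1y\Big)\le\frac{2C'}{\epsilon^3}.
\]
So $\varphi$ is feasible when $\epsilon$ is a suitable multiple of $p^{1/3}$. By \eqref{eq:nofeas}, $\rho_*-\nu=O(p^{2/3})$.

\paragraph{Unlimited memory, lower bound} Apply \eqref{eq:fact} to $\varphi_*$ and write $G(0)=1-\epsilon^2$. By Lemma 12 and the upper bound, $\epsilon$ is positive and small. Since $\mathrm{Re}(1-G)\ge0$, we have $|1-G(\zeta)|\le2\epsilon^2/(1-|\zeta|)$. At $\zeta=-1+\epsilon$ this gives $|1-\beta G|=O(\epsilon)$. Then $|S_{\lp}(\varphi_*(\zeta))|\ge c\epsilon^{-2}$ by \eqref{eq:S}, and
\[
1/p\ge\|S_{\lp}\circ\varphi_*\|_{H^2}^2\ge(1-|\zeta|^2)\,|S_{\lp}(\varphi_*(\zeta))|^2\ge c'\epsilon^{-3}.
\]
Thus $\rho_*-\nu=\rho_*\epsilon^2\ge c''p^{2/3}$.

\paragraph{One memory slot} Let $\varphi$ be feasible at $\rho$ and of degree at most $2$. After cancelling common factors, $S_\lambda\circ\varphi=F_0/F_\lambda$. Here $F_\lambda$ is a real polynomial of degree at most $2$, affine in $\lambda$, with $F_\lambda(0)=1$ and $F_0(\rho)=0$. Write
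\[
F_\lambda=u\,(1+\zeta)^2+v\,(1-\zeta)^2+y\,(1-\zeta^2),\qquad u+v+y=1 .
\]
This polynomial has no root in $\bar\DD$ exactly when $u,v,y>0$. The variance formula for a second-order autoregression then gives
\[
\|1/F_\lambda\|_{H^2}^2=\frac{u+v}{16\,uvy}.
\]
The condition $F_0(\rho)=0$ says $F_{\lp}(\rho)=\kappa F_{\lm}(\rho)$. Both values lie between $(1-\rho)^2$ and $(1+\rho)^2$, while $\kappa=(1+\nu)^2/(1-\nu)^2$. If $\epsilon=\rho-\nu$ is small, it follows that $v,y=O(\epsilon)$ at $\lp$ and $u,y=O(\epsilon)$ at $\lm$. Hence
\[
F_0=\frac{\kappa F_{\lm}-F_{\lp}}{\kappa-1}=(1-\zeta/\nu)(1-\nu\zeta)+O(\epsilon),
\]
which is bounded away from zero on the unit circle. So $1/p\ge\|F_0/F_{\lp}\|_{H^2}^2\ge c\epsilon^{-2}$.

Conversely, choose $(u,v,y)=(1-2\epsilon,\epsilon,\epsilon)$ at $\lp$ and $(\epsilon,1-2\epsilon,\epsilon)$ at $\lm$. Then $F_0$ has a real root $\rho=\nu+O(\epsilon)$, and $\|F_0/F_\lambda\|_{H^2}^2=O(\epsilon^{-2})$ on $\Lambda$. Proposition 6 gives $\rho_2-\nu=\Theta(p^{1/2})$, which completes the proof of Theorem 4. \eop

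\subsection{Ill-conditioned maps}

Write $\rho_*=\nu^{x}$, so that $x$ is the fraction of the failure-free speed that survives. As $\kappa\to\infty$, the bound $\rho_*^2\ge p+q\nu^2$ tends to $x\le q$. We show that it remains loose in this limit.

Let $\ell=\log(1/\nu)$ and $c_k=\cosh k\ell$. In the variable $\vartheta$, the arcsine law is the Poisson measure of the point $\nu$. Integrating \eqref{eq:S} gives
\[
\int|S_\lambda|^2d\mu_0=\frac{4\sinh\ell}{|1-b^2|^2}\;|b|^2\,\frac{c_1(1+|b|^2)-2\,\mathrm{Re}\,b}{1-|b|^2}
=\sum_{k\ge1}\frac{4\sinh\ell}{c_kc_{k-1}}\left|\frac{b^k(c_k-c_{k-1}b)}{1-b^2}\right|^2 ,
\]
where the second equality uses $c_k+c_{k-2}=2c_1c_{k-1}$. At $b=\nu$, the $k$th term equals $\tanh k\ell-\tanh(k-1)\ell$. After substituting $b=b\circ\varphi_*$, this term is the squared modulus of a holomorphic function divisible by $\beta^k$. As in Lemma 12, we obtain for every $\kappa$
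\[
\frac1p\ \ge\ \sum_{k\ge1}\big(\tanh k\ell-\tanh(k-1)\ell\big)\,\rho_*^{-2k}\ \ge\ \int_0^\infty\frac{e^{2xt}}{\cosh^2t}\,dt .
\]
Since $1-\tanh t>e^{-2t}$ for $t>0$, the integral exceeds $1/(1-x)$. Hence $x\le x_0(p)<q$, uniformly in $\kappa$. The integral is also at least $1+2x\log2$. Therefore $x\le q/(2p\log2)$, which is about $0.72\,q$ when $q$ is small, as in gossip.

\section{Conclusion}

Under random failures, the best worst-case rate for a symmetric map with nonzero spectrum in an interval is given exactly by \eqref{eq:rhostar}. One feature of the failure-free theory survives: a time-invariant linear scheme is optimal among all algorithms that observe only residuals. The sufficiency of one slot does not survive. For every $p\in(0,1)$, each time-invariant scheme with finite memory is beaten by one with more memory.

The formula for $\rho_*$ is variational, and we have no closed form for it. We have not shown that $\rho_{M+1}<\rho_M$ for each $M$, nor excluded that a time-varying scheme with finite memory attains $\rho_*$. Protocols that use the identity of the failed links, for instance by storing one value per link, lie outside the model. It would be interesting to know whether they can reach the factor $p+q\nu^2$.

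\end{document}
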